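# Minimax Resource Allocation with a Growing Resource: The Cost of Staying at a Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource $L$ is divided among $n$ activities so as to minimize $\max_i f_i(x_i)$, where the $f_i$ are known, continuous and piecewise monotone. Haddad characterized the local minima for fixed $L$. We let $L$ increase through its feasible range, of length $\Lambda$, and ask how much resource must be taken back from the activities to keep the allocation at a local minimum for all but finitely many $L$. We construct instances in which this amount approaches $2\Lambda$ as $n$ grows. We prove that $7\Lambda$ always suffices, however many activities and modes there are. If reallocation may not pass through allocations with a larger objective value, the worst case rises to order $\Lambda\log K$, where $K$ is the product of the numbers of wells of the $f_i$. The upper bound is then $\frac12\Lambda\log_2K$, and the factor $\frac12$ is best possible. Staying at a global minimum can require an infinite amount, even for two activities with two wells each.

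Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization

General Terms: Theory, Performance

Additional Key Words and Phrases: Parametric optimization, multimodal costs, resource monotonicity, load migration, lower bounds

## 1. INTRODUCTION

The minimax resource allocation problem is

$$\text{Minimize}\quad F(x)=\max_i f_i(x_i)\qquad\text{subject to}\quad \sum_{i=1}^n x_i=L,\quad \alpha_i\le x_i\le\beta_i. \tag{1}$$

In a multiprocessor, $x_i$ is the load of processor $i$ and $f_i(x_i)$ is its running time. When the $f_i$ are increasing, the classical solution equalizes their values as far as the bounds permit [2], [9]. Every share then grows with $L$, so new work can be accepted without moving work already assigned.

Haddad [8] removed the monotonicity assumption and gave necessary and sufficient conditions for a local minimum of (1). He suggested choosing among local minima by a secondary criterion, and his examples show that they change markedly with $L$. We ask how far this freedom of choice can restore the behavior of the increasing case. Our secondary criterion is the *withdrawal*: the total amount taken back from the activities while $L$ grows.

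The closest earlier work leaves this question open in two respects:

1. Fixed resource: The criteria in [8] concern one value of $L$. So does Brown's treatment [3] of multimodal functions under knapsack inequalities.
2. No bound on movement: Bobtcheff, Gollier and Zeckhauser [1] show, in a model with increasing returns, that optimal shares can be discontinuous and nonmonotone in the budget. Following local minima and jumping between their branches is studied for general parametric programs in [6] and [7]. We know of no earlier bound on the total movement needed to follow the local minima of (1).

Measuring migrated work against arriving work is an idea from online scheduling [10], where the objective is the ordinary makespan.

We keep the assumptions of [8], and suppose that the $f_i$ are known in advance and that $L$ only increases. Local optimality is required for all but finitely many $L$. Write $\Lambda=\sum_i(\beta_i-\alpha_i)$, and let $K$ be the product of the numbers of wells of the $f_i$. There are four results:

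1. For every $\delta>0$, some instance forces a withdrawal of at least $(2-\delta)\Lambda$, whichever local minima are chosen (Theorem 1). The number of activities is $O(\log(1/\delta))$.
2. A withdrawal of $7\Lambda$ suffices for every instance (Theorem 2). The first result is therefore optimal up to an absolute constant.
3. If a jump between local minima may not cross a barrier of $F$, as with any method of continuous descent, then $\frac12\Lambda\log_2K$ suffices. The factor $\frac12$ cannot be lowered, and logarithmic growth occurs already for $n=2$ (Theorem 3).
4. For global minima there is no finite bound, even with $n=2$ and $K=4$ (Section 4).

## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

Each $f_i$ is continuous on $[\alpha_i,\beta_i]$, where $\alpha_i<\beta_i$. It has finitely many pieces, each strictly increasing, strictly decreasing or constant. By compactness, this is the "local monomodality" of [8].

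Put $\sigma(x)=\sum_i x_i$, and let $C(L)$ be the feasible set of (1). A point $x$ is a *local minimum* if it minimizes $F$ locally on $C(\sigma(x))$.

A *summit* of $f_i$ is a maximal interval of constancy, possibly a single point, with lower values immediately on both sides. Choose one point in each summit and call it a *peak*. The peaks divide $[\alpha_i,\beta_i]$ into $k_i$ closed *wells*, and $K=\prod_i k_i$.

In each well choose a minimizer of $f_i$. The function is nonincreasing to its left and nondecreasing to its right, and the minimum value is below the heights of the adjacent peaks. Let $D_i$ be the union of these left parts and $U_i$ the union of the right parts.

### 2.2 Schedules and Withdrawal

Changing the allocation from $x$ to $y$ withdraws

$$d(x,y)=\sum_i(x_i-y_i)^+ .$$

This quantity satisfies the triangle inequality, and

$$d(y,x)=d(x,y)+\sigma(y)-\sigma(x). \tag{2}$$

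DEFINITION: A *schedule* on $[a,b]$ consists of a partition $a=L_0<\dots<L_m=b$ and continuous arcs $x^k(L)\in C(L)$, $L_{k-1}\le L\le L_k$, all but finitely many of whose points are local minima. At $L_k$ the schedule *jumps* from $x^k(L_k)$ to $x^{k+1}(L_k)$. Its *withdrawal* is the supremum of $\sum_j d(y^j,y^{j+1})$ over finite sequences of its points, taken in order. If $a=b$, a schedule is a single point.

A schedule is *complete* if $[a,b]=[\sigma(\alpha),\sigma(\beta)]$. It is *barrier-free* if, for each jump from $x$ to $y$, some path in $C(\sigma(x))$ joins $x$ to $y$ with $F\le F(x)$ throughout.

### 2.3 The Three Kinds of Local Minima

Coordinate $i$ is *blocked on the right* at $x$ if either $x_i=\beta_i$, or $f_i(x_i)=F(x)$ and $f_i$ increases strictly just to the right of $x_i$. *Blocked on the left* is defined symmetrically. The next lemma is Haddad's Theorem 1 in the form we need. We include a proof because we use the specified bounds in place of his attainable ones.

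**LEMMA 1**

*Suppose that no $f_i$ has a constant piece. Each of the following conditions makes $x$ a local minimum, and the last two make it a strict one:*

*(C1) for some $i$, $f_i(x_i)=F(x)$ and $x_i$ is a local minimizer of $f_i$;*

*(C2) every coordinate is blocked on the right;*

*(C3) every coordinate is blocked on the left.*

*If $n\ge2$, every local minimum satisfies one of them.*

PROOF

The sufficiency of (C1) is immediate. Any other point of $C(\sigma(x))$ is larger than $x$ in some coordinate and smaller in another. This gives the assertions for (C2) and (C3).

If (C1) fails, every coordinate has an unblocked direction, and a small move in that direction gives $f_i<F(x)$. If (C2) and (C3) also fail and $n\ge2$, we can assign an unblocked direction to each coordinate so that both directions occur. Small nonzero moves with sum zero then decrease $F$. ∎

### 2.4 The Tree of Boxes

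For a box $B=[l,r]=\prod_i[l_i,r_i]$, write $\lambda=\sigma(l)$ and $\mu=\sigma(r)$. A *free arc* is a continuous path, nondecreasing in every coordinate, all but finitely many of whose points are local minima. Parametrized by $L$, it is a schedule with no withdrawal.

The following construction is a version of the standard merge tree of sublevel sets (see [4]).

**LEMMA 2**

*There is a finite tree of boxes, with root $[\alpha,\beta]$ and at most $K$ leaves, in which each box $B=[l,r]$ is of one of three types.*

*(a) Leaf: every point of $B$ is a local minimum.*

*(b) Shrinking: $B$ has one child $B'=[l',r']\subseteq B$. Free arcs lead from $l$ to $l'$ and from $r'$ to $r$. For every $i$, $[l_i,l_i']\subseteq D_i$ and $[r_i',r_i]\subseteq U_i$.*

*(c) Splitting: $B$ has children $B^-=B\cap\{x_k\le c\}$ and $B^+=B\cap\{x_k\ge c\}$, where $l_k<c<r_k$ and $f_k(c)=\max_B F$.*

PROOF

Let $Q=\prod_i[p_i,q_i]$, where each side is a union of consecutive wells. Let $\tau(Q)$ be the largest of the numbers $\min_{[p_i,q_i]}f_i$ and the heights of the peaks interior to the sides. For $s\ge\tau(Q)$, the set $Q_s=\{x\in Q:F(x)\le s\}$ is a box $[l(s),r(s)]$. Its sides contain the chosen minimizers of all the wells of $Q$.

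Call $(Q,t)$ admissible if $t\ge\tau(Q)$ and every peak that is an endpoint of a side has height at least $t$. Start with the whole box and $t=\max F$.

Given an admissible pair, put $\tau=\tau(Q)$ and make $Q_\tau$ the child of $Q_t$. The inclusions in (b) follow from the position of the minimizers.

On $[\tau,t]$ the map $r(s)$ is nondecreasing. It is continuous except for finitely many jumps across constant pieces, which we fill with segments. At an interior point of such a segment, some $f_i$ is locally constant and equal to $F$, so the point is a local minimum. For $s<t$, each $r_i(s)$ either equals $\beta_i$ or has $f_i>s$ immediately to its right. Hence $r(s)$ is a local minimum too. This gives the free arc from $r(\tau)$ to $r(t)$. The other arc is symmetric.

If $\tau$ is the height of an interior peak $c$, split $Q$ and $Q_\tau$ at $c$. Both halves of $Q$ are admissible at level $\tau$, and we continue with them. Otherwise $\tau=\min_{[p_i,q_i]}f_i$ for some $i$. For every $x\in Q_\tau$, the coordinate $x_i$ attains this minimum and is not a peak. It is therefore a local minimizer of $f_i$ with $f_i(x_i)=F(x)$, and $Q_\tau$ is a leaf.

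Each split partitions the tuples of wells, so there are at most $K$ leaves. ∎

For a splitting box put

$$w=r_k-c,\qquad W=\sum_{j\ne k}(r_j-l_j).$$

The ranges of $\sigma$ on $B^-$ and $B^+$ are $[\lambda,\mu^-]$ and $[\lambda^+,\mu]$, where

$$\mu^-=\mu-w,\qquad \lambda^+=\mu^--W. \tag{3}$$

By (2), $d$ is symmetric on each $C(L)$. Consequently,

$$\text{a jump between two points of } B \text{ withdraws at most } W, \tag{4}$$

$$\text{a jump from the upper corner of } B^- \text{ to } y\in B^+ \text{ withdraws } y_k-c\le w. \tag{5}$$

## 3. MAIN RESULTS

We first bound the withdrawal of arbitrary schedules from below and from above. We then treat barrier-free schedules.

### 3.1 A Lower Bound for All Schedules

**THEOREM 1**

*For every integer $m\ge1$ and every $\delta>0$, there is an instance with $2m+1$ piecewise linear functions in which every complete schedule withdraws at least*

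$$(2-2^{1-m}-\delta)\,\Lambda .$$

PROOF

Call an instance *normalized* if $L$ ranges over $[0,1]$ and its functions are piecewise linear, have no constant pieces, and take values in $[0,1]$. An *$\eta$-chain* from $a$ to $b$ is a finite sequence of local minima whose sums increase strictly from $a$ to $b$ in steps of at most $\eta$. Its cost is the sum of $d$ over its steps.

Say that $n$ activities *force the rate* $\rho$ if, for every $\gamma>0$, there are a normalized instance with $n$ activities and an $\eta>0$ such that

$$\text{every }\eta\text{-chain from } a\text{ to } b\text{ costs at least }\rho(b-a)-\gamma . \tag{6}$$

One activity forces the rate $0$. We show that if $n$ activities force $\rho\in[0,2]$, then $n+2$ activities force $1+\rho/2$. It follows that $2m+1$ activities force $2-2^{1-m}$. This proves the theorem, because a complete schedule contains $\eta$-chains with $b-a$ arbitrarily close to 1.

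We add two activities. One of them can advance appreciably only by jumps, which contributes the term 1. For about half of the values of $L$, only the old activities can absorb the growth of $L$ between jumps. This contributes $\rho/2$.

*(A) Construction.* Let $M\ge10$ be an integer and put $\varepsilon=1/M$. Take a normalized instance $S$ satisfying (6) with $\gamma=\varepsilon^5$, and put $\theta=\min(\eta,\varepsilon^5)/10$. Denote an allocation of $S$ by $s$.

The first new activity has variable $z\in[-\varepsilon^3-\theta,\varepsilon]$. Its function $h$ interpolates linearly between these values:

| $z$ | $-\varepsilon^3-\theta$ | $-\varepsilon^3$ | $-\theta$ | $0$ | $\theta$ | $\varepsilon$ |
|---|---|---|---|---|---|---|
| $h(z)$ | $5$ | $3$ | $2$ | $-1$ | $4$ | $5$ |

The *sites* are the multiples of $\varepsilon^2$ in $[2k,2k+1]$ and the multiples of $\varepsilon^4$ in $[2k+1,2k+2]$, for $0\le k<M$. Extend $h$ by the value 5 outside its domain. The second new activity has the function

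$$g(x)=\min_{p\text{ a site}}h\Big(\frac{x-p}{\varepsilon}\Big),\qquad -\varepsilon(\varepsilon^3+\theta)\le x\le 2M+\varepsilon^2 .$$

Between consecutive sites, $g$ rises strictly and then falls strictly. It has no constant pieces, and its local minimizers are the sites. Between two sites at distance $\varepsilon^4$ we have $g\le h(-\varepsilon^3)=3$.

*(B) The local minima.* Let $(s,z,x)$ be a local minimum with sum $L$ and objective value $t\ge0$. Let $p$ be the site in a well of $g$ containing $x$, and put $u=x-p$. Then $g(x)=h(u/\varepsilon)$.

The local minima of $h$ and $g$ have value $-1$, so (C1) can hold only through a coordinate of $S$. Each condition of Lemma 1 therefore passes from $(s,z,x)$ to $s$. Thus *$s$ is a local minimum of $S$.*

If $t\le2$, then $|z|\le\theta$ and $|u|\le\varepsilon\theta$. If $t>2$, then (C2) or (C3) holds, and $h(z)=h(u/\varepsilon)=t$. Under (C2) we have $\sigma(s)=1$ and $u=\varepsilon z>0$. Under (C3) we have $\sigma(s)=0$ and $u=\varepsilon z<0$. In all cases,

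$$|x-p-\varepsilon z|\le\theta,\qquad |L-p|\le2 . \tag{7}$$

If $z>\theta$, then $t>4$, so $p$ is not followed by a gap of length $\varepsilon^4$. Hence $L\in[2k+1,2k+2+2\varepsilon]$ for some integer $k$. If $z<-\theta$, then $L\in[p-2\varepsilon^3,p]$. Neither can happen when $L$ lies in the set

$$Z=\bigcup_{k=0}^{M-1}\ \bigcup_{\substack{q\text{ a site}\\ 2k+2\varepsilon\le q<2k+1}}(q,\ q+\varepsilon^2-2\varepsilon^3).$$

For $L\in Z$ we therefore have $|z|\le\theta$, and so

$$|\sigma(s)-(L-p)|\le2\theta . \tag{8}$$

The set $Z$ has at most $\varepsilon^{-3}$ components. It covers each interval $[2k,2k+1]$, $0\le k<M$, except for length at most $4\varepsilon$. Hence, for feasible $a\le b$,

$$|Z\cap[a,b]|\ge\tfrac12(b-a)-O(1). \tag{9}$$

Here and below, all implied constants are absolute.

*(C) Steps that change the site.* Consider a $\theta$-chain from $a$ to $b$ in the new instance. We claim that its cost is at least

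$$(1+\rho/2)(b-a)-O(1). \tag{10}$$

Since $\rho\le2$, we may assume that the cost is at most $2(b-a)=O(1/\varepsilon)$.

In a step of cost $v$, each coordinate changes by at most $v+\theta$, by (2). Then (7) gives

$$|\Delta p|\le(1+\varepsilon)v+4\theta .$$

If the site changes, then $|\Delta p|\ge\varepsilon^4$ and $4\theta\le\varepsilon|\Delta p|$. It follows that $v\ge(1-2\varepsilon)|\Delta p|$.

There are therefore $O(\varepsilon^{-5})$ such steps. By (7), their total cost is at least

$$(1-2\varepsilon)(b-a-4)\ge b-a-O(1). \tag{11}$$

*(D) Steps that keep the site.* A *run* is a maximal block of consecutive terms that have the same site and whose sums lie in one component of $Z$. There are $O(\varepsilon^{-5})$ runs.

A point of $Z\cap[a,b]$ that is not spanned by a run lies in a step that changes the site or meets the boundary of $Z$. There are $O(\varepsilon^{-5})$ such steps, each of length at most $\theta$. By (9), the runs span a total length of at least $\frac12(b-a)-O(1)$.

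Consider a run spanning length $\ell$. By (8), $\sigma(s)$ increases by at most $5\theta\le\eta$ in each step, and by at least $\ell-4\theta$ over the run. Keep the first term and those terms at which $\sigma(s)$ exceeds all its earlier values in the run. Their $S$-parts form an $\eta$-chain in $S$. By (6) and the triangle inequality, the run costs at least $\rho(\ell-4\theta)-\varepsilon^5$.

The runs together thus cost at least $\frac\rho2(b-a)-O(1)$. Their steps are distinct from those counted in (11), so (10) follows.

Finally, normalize the new instance by translating the variables, scaling them by a common factor, and applying one increasing affine map to all function values. These operations preserve local minima. The range of $L$ had length at least $2M$, so the error in (10) becomes $O(1/M)$. This is smaller than any given $\gamma$ when $M$ is large. ∎

The proof uses only chains. The bound therefore holds for every selection of one local minimum for each $L$, however irregular.

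### 3.2 A Uniform Upper Bound

**THEOREM 2**

*Every instance has a complete schedule with withdrawal at most $7\Lambda$. On every feasible interval $[a,b]$ it has a schedule with withdrawal at most $12(b-a)$, if the initial and final allocations may be chosen freely.*

PROOF

We build one schedule that follows the rising parts of the functions and pays heavily for the falling parts. Its mirror image does the opposite. One of the two pays heavily for at most half of the total length, and this keeps the losses from accumulating down the tree.

For a box $B$ of Lemma 2, write $\omega_B(a,b)\le v$ if some schedule on $[a,b]$ stays in $B$ and withdraws at most $v$. Put $D(B)=\sum_i|D_i\cap[l_i,r_i]|$, and define $U(B)$ likewise. We prove four statements together, by induction from the leaves, for all $\lambda\le a\le b\le\mu$.

(i) $\omega_B(a,b)\le12(b-a)$.

(ii) $\omega_B(a,b)\le11(b-a)+3(\mu-b)$.

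(iii) Fix any coordinate $i$ and put $u=r_i-(\mu-a)$. Let $E$ be the length of the part of $[u,r_i]$ that lies in $D_i$ or to the left of $l_i$. Some schedule in $B$ on $[a,\mu]$, with initial point $y$, withdraws at most $r_i-y_i+12E$.

(iv) $\omega_B(\lambda,\mu)\le\mu-\lambda+12D(B)$.

Replacing $x$ by $-x$ and reversing the direction of travel preserves withdrawal and exchanges $D$ with $U$. We carry the mirror images of (i)–(iv) through the same induction. Since $D(B)+U(B)=\mu-\lambda$, statement (iv) and its mirror image give

$$\omega_B(\lambda,\mu)\le7(\mu-\lambda). \tag{12}$$

At the root, (12) and (i) are the theorem.

*Leaves.* The diagonal of $B$ is a free arc, so all four statements hold.

*Shrinking boxes.* If $b\le\lambda'$ or $a\ge\mu'$, use one of the two free arcs. Otherwise apply the induction hypothesis in $B'$ to $a'=\max(a,\lambda')$ and $b'=\min(b,\mu')$. Attach portions of the free arcs where needed. They meet the schedule at corners of $B'$, so nothing further is withdrawn.

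This proves (i) and (iv). It proves (ii) because $\mu'-b'\le\mu-b$.

For (iii), observe that $u'=a'-\sum_{j\ne i}r_j'\ge u$. Since $[l_i,l_i']\subseteq D_i$, we get $E'\le E$. The initial points satisfy $y\le y'$, and so $r_i'-y_i'\le r_i-y_i$.

*Splitting boxes, statements (i) and (ii).* If $b\le\mu^-$ or $a\ge\lambda^+$, use one child. Assume therefore that $a<\lambda^+\le\mu^-<b$.

Use (ii) in $B^-$ on $[a,\mu^-]$, jump, and use (i) in $B^+$ on $[\mu^-,b]$. By (4) and (5), the withdrawal is at most

$$11(\mu^--a)+\min(W,w)+12(b-\mu^-). \tag{13}$$

Since $W\le\mu^--a$, this proves (i).

Put $e=\mu-b$. Expression (13) is at most $11(b-a)+2w-e$, which proves (ii) when $w\le2e$.

If $w>2e$, change children at the other end of their overlap. Use (ii) in $B^-$ on $[a,\lambda^+]$, jump, and follow the schedule given by (12) in $B^+$ until $b$. The withdrawal is at most

$$11(\lambda^+-a)+3W+W+7(W+w)=11(b-a)+11e-4w\le11(b-a)+3e .$$

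*Splitting boxes, statement (iii) with $k=i$.* If $a\ge\mu^-$, use $B^+$. Otherwise apply (iii) in $B^-$ on $[a,\mu^-]$ and in $B^+$ on $[\mu^-,\mu]$. Let the initial points be $y$ and $y^+$. The two values of $E$ refer to $[u,c]$ and $[c,r_i]$, so they add up to $E$. By (5), the total withdrawal is at most

$$(c-y_i)+(y_i^+-c)+(r_i-y_i^+)+12E=r_i-y_i+12E .$$

*Splitting boxes, statement (iii) with $k\ne i$.* If $a\ge\lambda^+$, use $B^+$, where $u$ and $E$ are unchanged. Otherwise (3) gives

$$u<r_i-w-W\le l_i-w .$$

In $B^-$ the value of $u$ is larger by $w$, so the value of $E$ is exactly $E-w$. Use (iii) there on $[a,\mu^-]$. Then jump, withdrawing at most $w$, and use (ii) in $B^+$ on $[\mu^-,\mu]$, withdrawing at most $11w$. The total is at most $r_i-y_i+12(E-w)+12w$, as required.

*Splitting boxes, statement (iv).* Use (iv) in $B^-$. Then jump and use (iii) in $B^+$ with $i=k$ and $a=\mu^-$. By (5), the jump and the last part together withdraw at most $w+12|D_k\cap[c,r_k]|$. Adding the two bounds gives (iv). ∎

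### 3.3 Barrier-Free Schedules

**THEOREM 3**

*(i) Every instance has a complete barrier-free schedule with withdrawal at most $\frac12\Lambda\log_2K$.*

*(ii) For all $n\ge2$ and $m\ge1$, there are $n$ piecewise linear functions, with $2^m$ wells each, for which every complete barrier-free schedule withdraws at least*

$$\Big(1-\frac1{2^n-1}\Big)\Big(\frac12\log_2K-1\Big)\Lambda .$$

PROOF

*Upper bound:* We use the familiar device of charging a split to its smaller part. Let $K_B$ be the number of leaves below $B$. We show that for every $a\in[\lambda,\mu]$ there is a barrier-free schedule in $B$ on $[a,\mu]$ withdrawing at most $\frac12(\mu-a)\log_2K_B$.

Leaves and shrinking boxes are treated as in Theorem 2. At a splitting box with $a\ge\lambda^+$, use $B^+$.

Otherwise use $B^-$ on $[a,\mu^-]$ and $B^+$ on $[\mu^-,\mu]$. The jump starts at a point with $x_k=c$, where $F$ attains its maximum on $B$. The straight segment therefore shows that it is barrier-free.

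Put $q=w/(\mu-a)$. Since $W\le\mu^--a$, the jump withdraws at most $(\mu-a)\min(q,1-q)$. With $H$ the binary entropy, we have $2\min(q,1-q)\le H(q)$. Concavity of the logarithm gives

$$(1-q)\log_2K_{B^-}+q\log_2K_{B^+}+H(q)\le\log_2K_B ,$$

which completes the induction.

*Lower bound:* We make the allocation behave as a binary counter. The interleaving of digits is the classical Moser–de Bruijn decomposition of the integers (see [5]).

Put $N=nm$. Assign the digit position $j\in\{0,\dots,N-1\}$ to the activity $i\equiv j\pmod n$. For $0\le M<2^N$, let $a_i(M)$ be the part of the binary expansion of $M$ belonging to activity $i$. Thus $\sigma(a(M))=M$.

Let $A_i$ be the set of values of $a_i$, and let $[\alpha_i,\beta_i]=[0,\max A_i]$. Put

$$\eta=2^{-N}/(4n),\qquad h_j=\eta^{N-j}.$$

For consecutive elements $p<p'$ of $A_i$, let $j$ be the position of the lowest 1 in $p'$. Then $1\le p'-p\le2^j$. Set $f_i(p)=f_i(p')=0$ and $f_i(p+h_j)=h_j$, and interpolate linearly. We have $K=2^N$ and $\Lambda=2^N-1$.

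By Lemma 1, the local minima form arcs $\Gamma_M$, one through each $a(M)$:

- Above $a(M)$, all coordinates not at their upper bounds lie on the adjacent rising flanks, at a common height $t<h_j$. Here $j$ is the position of the lowest 0 in $M$.
- Below $a(M)$, all coordinates not at their lower bounds lie on the adjacent falling flanks, at a common height $t<h_{j'}$. Here $j'$ is the position of the lowest 1 in $M$.

The first part is absent for $M=2^N-1$, and the second for $M=0$. All these minima are strict, and $\sigma$ increases strictly along each arc.

On the upper part, each coordinate is displaced by at most $\eta$. On the lower part, the owner of digit $j'$ is displaced by at most $2^{j'}$. Every other coordinate is displaced by at most $2^N\eta$, because its flank has height at least $h_{j'}/\eta$. Hence, on the closure of $\Gamma_M$,

$$\sigma\le M+\tfrac14,\qquad\text{and}\qquad \sigma\ge M-2^{j'}-\tfrac14\quad\text{if } M>0. \tag{14}$$

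The closures are pairwise disjoint. A common point would have a coordinate at a peak, and so would be an endpoint of both arcs. An upper endpoint determines $M$ by rounding each coordinate down to $A_i$, and a lower endpoint by rounding up. An upper endpoint differs from every lower endpoint in its $n-1$ coordinates that are not at a peak.

Each continuous arc of a schedule therefore lies in a single closure. A barrier-free jump cannot leave a strict local minimum. So a complete barrier-free schedule that is on $\Gamma_M$, with $M<2^N-1$, must follow it to its upper endpoint and jump there. At that moment $L\in(M,M+\frac14]$ and $F=h_j$.

Suppose that it continues on $\Gamma_{M'}$. By (14), $M'>M$. The numbers $M$ and $M'$ agree in all positions above $j$, since otherwise the jump would have to reach a peak higher than $h_j$.

If $M'>M+1$, deleting the lowest 1 of $M'$ therefore leaves a number at least $M+1$. By (14), the closure of $\Gamma_{M'}$ then has $\sigma\ge M+\frac34>L$, which is impossible. Hence $M'=M+1$, and the schedule visits $a(0),a(1),\dots,a(2^N-1)$ in order.

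There are $2^{N-1-j}$ values of $M$ whose lowest 0 is in position $j$. For each of them,

$$d(a(M),a(M+1))=\sum_{k<j,\ k\not\equiv j\ (\mathrm{mod}\ n)}2^k\ \ge\ \Big(1-\frac1{2^n-1}\Big)(2^j-1).$$

The result follows from

$$\sum_{j=0}^{N-1}2^{N-1-j}(2^j-1)=N2^{N-1}-\Lambda\ge\Big(\frac N2-1\Big)\Lambda .\qquad ∎$$

Letting $n$ grow shows that the factor $\frac12$ in part (i) cannot be lowered.

### 3.4 Extension to the Maximin Objective

The local maxima of $\min_i f_i(x_i)$ are the local minima of $\max_i[-f_i(x_i)]$. All three theorems therefore hold for the maximin problem, with wells and barriers taken to be those of the functions $-f_i$.

## 4. EXAMPLES

*Global minima.* Let $n=2$ and $0\le x_i\le3$. Let $f_2(x)$ be the distance from $x$ to $\{0,2\}$. Let $f_1=f_2$ on $[0,2]$, and put

$$f_1(2+u)=u+\frac{u^2}{8}\sin\frac{\pi}{u},\qquad 0<u\le1 .$$

The derivative of the last expression is at least $1-\frac14-\frac\pi8>0$. Each function thus has three monotone pieces and two wells.

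Take $L=2+2u$ with $0<u<\frac14$. The allocation $(u,2+u)$ has value $u$. Every global minimum therefore has one coordinate within $\frac13$ of 0 and the other within $\frac13$ of 2.

With $x_1$ near 0, the best value is exactly $u$. With $x_1$ near 2, the best value is below $u$ if $f_1(2+u)<u$, and above $u$ if $f_1(2+u)>u$. The sign of $\sin(\pi/u)$ thus decides which activity receives the larger share.

Every selection of global minima moves $x_1$ from above $\frac53$ to below $\frac13$ infinitely often, and so has infinite withdrawal. By Theorem 3(i), local minima of the same instance can be followed with withdrawal at most $\Lambda=6$.

*The use of condition (C3).* Take the instance of Theorem 3(ii) with $m=1$. Every complete barrier-free schedule withdraws at least $(\frac n2-1)(2^n-2)$. An unrestricted schedule can withdraw less than $n$, by filling the activities from the largest to the smallest along their falling flanks.

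Put $M_q=2^{n-1}+\dots+2^{n-q}$. The arc $\Gamma_{M_1}$ begins at $L=\eta$. By Theorem 2, we can cover $[0,2\eta]$ and jump onto this arc while withdrawing at most $26\eta<1$.

For $q\ge2$, consider the lower endpoint of $\Gamma_{M_q}$. The activity being filled holds $\eta^q$, while the one filled just before it is short of its upper bound by at least $\eta$. So the arc begins before $L=M_{q-1}$. We may jump onto it from $a(M_{q-1})$, and the estimate preceding (14) shows that this withdraws at most $\frac14$. The total is below $1+(n-1)/4<n$.

This schedule spends nearly all of its time at minima of type (C3), which play no role when the $f_i$ are increasing.

## 5. CONCLUSIONS

For continuous piecewise monotone functions and an increasing resource, Haddad's local minima can be followed with withdrawal proportional to the resource added. The constant does not depend on the number of activities or modes. It cannot be brought below 2, so in the worst instances each unit of resource is handed out nearly three times on average. Requiring barrier-free jumps raises the worst-case ratio to order $\log K$, with sharp factor $\frac12$ for the binary logarithm. Requiring global optimality removes every finite bound.

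We have not determined the best constant for unrestricted schedules, which lies between 2 and 7. The upper bounds also do not cover a resource that rises and falls unpredictably, and they do not compare the objective value of the chosen local minimum with the global one.
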